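# Privacy-preserving Generalized Eigenvalue Problem: Records Can Beat the Matrix Pair

Claude

*Autonomous unpublished manuscript*

## Abstract

Hu, Xiang, Liu and Wang (2023) treat canonical correlation analysis (CCA), Fisher's discriminant analysis (FDA) and sliced inverse regression (SIR) with one private solver for the generalized eigenvalue problem (GEP). Its input is a matrix pair $(\hat A,\hat B)$. We determine how far their error bound can be improved in the following setting. There are $n$ records in the unit ball of $\mathbb R^d$, and all eigenvalues of $n\hat B$ are of order $N\lesssim n/d$. The top generalized eigenvalue is at least $1-\tau$ with $\tau$ small, the second is at most $1/2$, and the leading vector is $s$-sparse ($s=d$ is allowed).

Put $k=s\log(ed/s)/\epsilon$ under $\epsilon$-differential privacy (DP) and $k=\sqrt{s\log(ed/s)/\rho}$ under $\rho$-concentrated DP (CDP). For algorithms that see only the pair, the optimal squared error is $\Theta(\min\{1,k^2/N^2\})$, even when $\tau=0$. For algorithms that see the records, we prove the lower bound $\Omega(\min\{\tau,\tau k/N,k^2/N^2\})$. We attain it within a factor $O(\log(d/\tau))$ once $N\gtrsim\log^3(d/\tau)/\epsilon$ or $N\gtrsim\log(d/\tau)/\sqrt\rho$, respectively.

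Thus, although the target is a function of the pair, every private algorithm based on the pair can be polynomially suboptimal. For $s=d$, $N\asymp n/d$ and $\tau\lesssim1/\log d$, small constant error costs such algorithms $\Theta(d^2/\epsilon)$ or $\Theta(d^{3/2}/\sqrt\rho)$ records, while $\tilde O(d/\epsilon)$ or $\tilde O(d/\sqrt\rho)$ suffice.

## 1 INTRODUCTION

Many methods of multivariate statistics summarize the data in two matrices $\hat A,\hat B$ and then maximize $v^T\hat Av/v^T\hat Bv$. Since the data are often sensitive, it is attractive to build one private solver for this problem and use it for all of them.

[Hu et al., 2023] initiated this program. Write $N$ for the scale of the eigenvalues of $n\hat B$. With a constant eigengap, a constant condition number and a warm start, their bound in the deterministic setting is $\tilde O(s\log d/(N^2\rho))$. For CCA, FDA and SIR with records in the unit ball, $N\le n/d$. So in the dense case the bound is informative only for $n\gtrsim d^{3/2}/\sqrt\rho$, although $O(d)$ records can determine the answer.

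We ask whether the extra records are the price of privacy or the price of first reducing the data to a matrix pair. Our contributions concern CCA, FDA and SIR under the conditions in the abstract, made precise in Assumption 1.

- **Algorithms based on the pair.** Their optimal error is $\Theta(\min\{1,k^2/N^2\})$ under both $\epsilon$-DP and CDP. So only logarithms can be gained in the framework of [Hu et al., 2023]. The lower bound allows arbitrary computation on the exact matrices. We also prove versions for $(\epsilon,\delta)$-DP and for CCA with i.i.d. data.

- **All algorithms.** We prove the lower bound $\Omega(\min\{\tau,\tau k/N,k^2/N^2\})$. Once $N\epsilon$ or $N\sqrt\rho$ exceeds a power of $\log(d/\tau)$, we match it up to one logarithm without a warm start. We match it up to a constant if also $N\ge k\log(d/\tau)$.

- **A range in which the two privacy models agree.** Up to that logarithm, the optimal error stays at $\tau$ from the threshold above until $N=k$. Accuracy of this order has no polynomial separation between $\epsilon$-DP and CDP, except for algorithms based on the pair.

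All proofs are in the Supplementary Materials.

## 2 RELATED WORK

The three algorithms of [Hu et al., 2023], which build on [Tan et al., 2018], use the data only through $(\hat A,\hat B)$. The same holds for the classical methods for private PCA [Chaudhuri et al., 2013, Dwork et al., 2014] and CCA [Imtiaz and Sarwate, 2017]. The lower bounds of [Hu et al., 2023] are for the stochastic setting. Recent bounds for private sparse PCA appear in [Kumar et al., 2026].

The closest work is on least squares. [Brown et al., 2024a] observe that perturbing the sufficient statistics costs about $d^{3/2}$ records, because releasing a covariance matrix does. They avoid this cost under $(\epsilon,\delta)$-DP when all leverages and all residuals are bounded. Our lower bound applies even when no matrix is released. Our algorithms satisfy pure DP or CDP and need only a small sum of squared residuals, but they require a bounded condition number. [Singhal and Steinke, 2021, Tsfadia, 2024] exploit a multiplicative eigengap to estimate subspaces under $(\epsilon,\delta)$-DP. For inexact data their bounds have polynomial factors in the subspace dimension, which here is $d-1$.

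Pure DP estimators are often derived from robust ones [Hopkins et al., 2023, Asi et al., 2023]. That route asks the answer to survive about $k$ corruptions. In our setting $O(N)$ corruptions can destroy it, and $N$ may be far smaller than $k$.

Several ingredients are borrowed. Shrinking clipping thresholds appear in [Biswas et al., 2020, Varshney et al., 2022]. [Brown et al., 2024b] compare private gradient descent with an unclipped Gaussian process; our comparison allows many terms to be clipped. We also use the regularized exponential mechanism [Gopi et al., 2022], a redescending loss [Hampel, 1974], synchronous coupling of diffusions, the bias–variance trade-off of clipping [Barber and Duchi, 2014], and packing arguments [Hardt and Talwar, 2010, Bun and Steinke, 2016].

## 3 PRELIMINARIES

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_*$ is the nuclear norm. The map $\mathrm{clip}_r$ projects onto $[-r,r]$. The sine of the angle between two lines is a metric, and $\sin(x,y)\le\|x-y\|/\|y\|$. We fix $\kappa\ge4$, and $c,C$ denote positive constants that depend only on $\kappa$. Throughout,
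$$d\ge C,\quad 3\le s\le d,\quad N\ge2,\quad 0\le\tau\le c,\quad 0<\epsilon,\rho\le1.$$
Put $h=s\log(ed/s)$ and $\Lambda=2\kappa N$, and let $L=\log(d/\tau)$ when $\tau>0$. Set $k=h/\epsilon$ under $\epsilon$-DP and $k=\sqrt{h/\rho}$ under $\rho$-CDP.

**Definition 1 (Privacy).** Two datasets of size $n$ are neighbors if they differ in one record. An algorithm is $(\epsilon,\delta)$-DP if its output laws on any two neighbors satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for all events $S$. It is $\epsilon$-DP if $\delta=0$. It is $\rho$-CDP if their Rényi divergences satisfy $D_\alpha(P\|P')\le\alpha\rho$ for all $\alpha>1$.

We use standard facts from [Dwork and Roth, 2014, Bun and Steinke, 2016]. Budgets add under adaptive composition, and $\epsilon$-DP implies $\epsilon^2/2$-CDP. Adding $\mathcal N(0,\sigma^2I)$ to a statistic of sensitivity $\Delta$ is $\Delta^2/(2\sigma^2)$-CDP. Sampling from a density proportional to $e^{-U}$ is $2\Delta$-DP if every value of $U$ has sensitivity $\Delta$.

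**CCA:** A record is $(x_i,y_i)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, of norm at most 1, where $d_1\ge d_2\ge1$ and $d=d_1+d_2$. The matrices $\hat A$ and $\hat B$ are the off-diagonal and diagonal block parts of the centered sample covariance. Put $\tilde x_i=(x_i,-y_i)$ and regard all records as one class.

**FDA and SIR:** A record is a vector $x_i$ in the unit ball together with a class or slice label, from a fixed set of at least two labels. Here $\hat A$ is the between-class covariance and $\hat B$ is the total covariance. Put $\tilde x_i=x_i$ and $d_1=d$.

In each model let $G=n\hat B$ and $M=n(\hat B-\hat A)$. Then $M$ is the within-class scatter of the $\tilde x_i$, and $0\preceq M\preceq2G$. For a function $f$ of a vector $z$ in the unit ball, define
$$\mathcal S[f]=\sum_{\text{nonempty classes }\mathcal C}\frac2{|\mathcal C|}\sum_{i,j\in\mathcal C}f\Big(\frac{\tilde x_i-\tilde x_j}2\Big).$$
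Expanding the square gives $\mathcal S[zz^T]=M$.

**Assumption 1.** The generalized eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $(\hat A,\hat B)$ and the leading unit vector $v$ satisfy
$$NI\preceq G\preceq\kappa NI,\qquad\lambda_1\ge1-\tau,\qquad\lambda_2\le\tfrac12,\qquad\|v\|_0\le s.$$

This forces $n\ge Nd$. The Crawford number of such a pair is of order $N/n$, so bounds (13) and (22) of [Hu et al., 2023] read $\tilde O(k^2/N^2)$.

**Definition 2 (Minimax error).** $\mathcal R$ is the infimum of all $\alpha$ for which some private algorithm achieves $\Pr[\sin^2(\hat v,v)\le\alpha]\ge3/4$ on every dataset satisfying Assumption 1. A *matrix algorithm* is one whose output law depends on the data only through $(\hat A,\hat B)$. $\mathcal R_{\rm mat}$ is the same infimum over private matrix algorithms.

Algorithms know the parameters and must be private on all datasets. Statements involving $k$ cover both $\epsilon$-DP and $\rho$-CDP.

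## 4 SMALL SAMPLE CASE

We first treat the case where $N$ may be far below $k$. When $\lambda_1$ is near 1, the Rayleigh flow near $v$ is essentially the iteration $w\mapsto w-\eta Mw$, and $Mw=\mathcal S[z\langle z,w\rangle]$.

Suppose that $w$ is a multiple of $v$ plus Gaussian noise of size $\sigma$ per coordinate. The noise has norm about $\sigma\sqrt d$, but it contributes only about $\sigma$ to each $\langle z,w\rangle$. We therefore clip these inner products slightly above $\sigma$ and decrease $\sigma$ geometrically.

> **Algorithm 1** Annealed Clipped Flow
>
> 1. Set $\gamma=1/(4\kappa)$, $T=\lceil2L/\gamma\rceil$, $K^2=\rho N^2/(288\gamma T)$ and $\sigma_t^2=(1-\gamma/2)^t$. Draw $w_0\sim\mathcal N(0,I)$.
> 2. For $t=0,\dots,T-1$, draw $\xi_t\sim\mathcal N(0,I)$ and put
> $$w_{t+1}=w_t-\Lambda^{-1}\mathcal S\big[z\,\mathrm{clip}_{K\sigma_t}\langle z,w_t\rangle\big]+\sqrt\gamma\,\sigma_t\xi_t.$$
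> 3. Return $w_T$.

Gaussian noise does not give $\epsilon$-DP. For that model we sample using a bounded loss. Such a loss cannot be convex, so we flatten it slowly enough that its negative curvature has a bounded total effect over all rounds.

> **Algorithm 2** Annealed Sampling
>
> 1. Set $T=\lceil2L\rceil$, $\theta=1/(48\kappa T)$, $K^2=\epsilon\theta N/(48T)$, $\sigma_t^2=2^{-t}$ and $w_0=0$.
> 2. Let $\psi_r(x)=x$ for $|x|\le r$, and $\psi_r(x)=\mathrm{sign}(x)\big(r-\theta(|x|-r)\big)_+$ otherwise. Let $\ell_r(x)=\int_0^x\psi_r$.
> 3. For $t=1,\dots,T$, draw $w_t$ with density proportional to $\exp(-U_t/\sigma_t^2)$, where
> $$U_t(w)=\tfrac12\|w-w_{t-1}\|^2+\tfrac2N\mathcal S\big[\ell_{K\sigma_t}(\langle z,w\rangle)\big].$$
> 4. Return $w_T$.

**Theorem 1.** For $\tau>0$, Algorithm 1 is $\rho$-CDP and Algorithm 2 is $\epsilon$-DP.

**Theorem 2.** Let Assumption 1 hold with $\tau>0$, and suppose that
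$$N\ge CL/\sqrt\rho\ \ \text{(CDP)},\qquad N\ge CL^3/\epsilon\ \ \text{($\epsilon$-DP)}.\tag{1}$$
Then the corresponding algorithm satisfies $\sin^2(w_T,v)\le C\tau L$ with probability at least $0.98$.

**Remark 1.** If $\lambda_1=1$, we may run the algorithms with any $\tau$ allowed by (1). The errors are then at most $Cd\,e^{-cN\sqrt\rho}$ and $Cd\,e^{-c(N\epsilon)^{1/3}}$. Algorithm 1 takes polynomial time. We make no running-time claim for the other algorithms.

## 5 LARGE SAMPLE CASE

When $N\ge k$, a clipped Newton step improves a pilot estimate. This step also exploits sparsity.

> **Algorithm 3** Clipped Newton Step
>
> 1. **Input:** a public unit vector $w$ and a number $P>0$. Set $Q=I-ww^T$, $r=\min\{1,\sqrt{PN/k}\}$ and $\Delta=5000\kappa r/N$. Let $\epsilon'=\epsilon/2$ under $\epsilon$-DP and $\epsilon'=\sqrt\rho$ under CDP.
> 2. For unit $x$ let $J(x)=\min\{1,(x^TMx)_+/\max(x^TGx,N)\}$. Let $\hat\mu$ be the projection of $\min_xJ(x)+\mathrm{Lap}(24/(N\epsilon'))$ onto $[0,\tau]$.
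> 3. Let $H=Q(M-\hat\mu G)Q$, acting on $w^\perp$. Obtain $H_+$ by raising all eigenvalues below $N/8$ to $N/8$.
> 4. Let $\Gamma$ be the projection of $Q\big(\mathcal S[z\,\mathrm{clip}_r\langle z,w\rangle]-\hat\mu Gw\big)$ onto the centered ball of radius $\Lambda\sqrt{2P}$. Put $F=w-H_+^{-1}\Gamma$.
> 5. Under CDP, return $F+\mathcal N(0,\Delta^2I/\rho)$ truncated to its $s$ entries of largest magnitude. Under $\epsilon$-DP, sample with density proportional to $\exp(-\epsilon\|x-F\|/(4\Delta))$ relative to the sum of the Lebesgue measures on the $s$-dimensional coordinate subspaces.

**Theorem 3.** Let $N\ge k$ and $\tau\le P\le1/4$. Then Algorithm 3 is $\epsilon$-DP or $\rho$-CDP, respectively. If Assumption 1 holds and $\sin^2(w,v)\le P$, then with probability at least $0.98$ its output satisfies
$$\sin^2(\hat v,v)\le C\min\{Pk/N,\ k^2/N^2\}.$$

Combining this step with suitable pilots gives our upper bounds. Define
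$$\Psi=\min\Big\{\tau,\ \frac{\tau k}N,\ \frac{k^2}{N^2}\Big\}.$$

**Theorem 4.** (a) $\mathcal R_{\rm mat}\le C\min\{1,k^2/N^2\}$.

(b) If $\tau>0$ and (1) holds, then $\mathcal R\le CL\Psi$. If also $N\ge Lk$, then $\mathcal R\le C\Psi$.

## 6 LOWER BOUNDS OF DP-GEP

Two questions remain. Could a better matrix algorithm match Theorem 4(b)? Could any algorithm beat $\Psi$? Both answers are negative.

For the first, take two datasets with $\lambda_1=1$ whose leading vectors are at angle $\alpha$. They may differ in about $Nd$ records. In our construction, however, adding $O(1+N\alpha)$ records to each makes their matrix pairs identical. A matrix algorithm must therefore treat the two datasets as if they were that close.

**Theorem 5 (Lower Bounds for Matrix Algorithms).** Let $n\ge30Nd$. For each of CCA, FDA and SIR, and even for $\tau=0$,
$$\mathcal R_{\rm mat}\ge c\min\{1,k^2/N^2\}.$$
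Under $(\epsilon,\delta)$-DP with $\delta\le\epsilon\le c$, we have $\mathcal R_{\rm mat}\ge c\min\{1,s/(N\epsilon)^2\}$.

The obstruction also occurs in the stochastic setting.

**Theorem 6.** Let $n\ge Cd$ and $N=n/(18d)$. There is a family of CCA distributions with the following properties.

(a) With probability at least $0.99$, an i.i.d. sample from any member satisfies Assumption 1 with $\tau=0$, and its leading vector is the population vector $v^*$.

(b) For every private matrix algorithm, some member gives $\sin^2(\hat v,v^*)\ge c\min\{1,k^2d^2/n^2\}$ with probability at least $0.49$.

By (a), Remark 1 applies to these samples. We turn to the second question.

**Theorem 7 (Lower Bounds for All Algorithms).** Let $n\ge30Nd$. For each of CCA, FDA and SIR, $\mathcal R\ge c\Psi$. Moreover, even for $\tau=0$, we have $\mathcal R\ge c$ if $N\le c\log d/\epsilon$ under $\epsilon$-DP, or if $N\le c\sqrt{\log d/\rho}$ under CDP.

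Theorems 4, 5 and 7 give the following.

**Corollary 1.** Let $s=d$, $N=n/(30d)$ and $\tau\le c/\log d$. The number of records needed for a sufficiently small constant error is as follows, where $\tilde\Theta$ hides powers of $\log d$.

| | $\epsilon$-DP | $\rho$-CDP |
|---|---|---|
| Matrix algorithms | $\Theta(d^2/\epsilon)$ | $\Theta(d^{3/2}/\sqrt\rho)$ |
| All algorithms | $\tilde\Theta(d/\epsilon)$ | $\tilde\Theta(d/\sqrt\rho)$ |

## 7 CONCLUSIONS

Under Assumption 1, the rate $k^2/N^2$ is the limit of private solvers that take a matrix pair as input. With access to the records and above the threshold (1), the limit is $\Psi$ up to a logarithm. It equals $\tau$ for $N\le k$, then $\tau k/N$, and it joins $k^2/N^2$ only at $N=k/\tau$.

Some questions remain open. First, our bounds on $\mathcal R$ differ by up to a factor $L$ when $N<Lk$, and the powers of $L$ in (1) may not be optimal. Second, our constants depend on the condition number. Third, Assumption 1 excludes $d>n$, where a different normalization of the records would be needed.

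## References

- [Asi et al., 2023] Asi, Ullman and Zakynthinou. From robustness to privacy and back. ICML.
- [Barber and Duchi, 2014] Privacy and statistical risk: Formalisms and minimax bounds. arXiv:1412.4451.
- [Biswas et al., 2020] Biswas, Dong, Kamath and Ullman. CoinPress: Practical private mean and covariance estimation. NeurIPS.
- [Brown et al., 2024a] Brown, Hayase, Hopkins, Kong, Liu, Oh, Perdomo and Smith. Insufficient statistics perturbation: Stable estimators for private least squares. COLT.
- [Brown et al., 2024b] Brown, Dvijotham, Evans, Liu, Smith and Thakurta. Private gradient descent for linear regression: Tighter error bounds and instance-specific uncertainty estimation. ICML.
- [Bun and Steinke, 2016] Concentrated differential privacy: Simplifications, extensions, and lower bounds. TCC.
- [Chaudhuri et al., 2013] Chaudhuri, Sarwate and Sinha. A near-optimal algorithm for differentially-private principal components. JMLR.
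- [Dwork and Roth, 2014] *The Algorithmic Foundations of Differential Privacy.*
- [Dwork et al., 2014] Dwork, Talwar, Thakurta and Zhang. Analyze Gauss. STOC.
- [Gopi et al., 2022] Gopi, Lee and Liu. Private convex optimization via exponential mechanism. COLT.
- [Hampel, 1974] The influence curve and its role in robust estimation. JASA.
- [Hardt and Talwar, 2010] On the geometry of differential privacy. STOC.
- [Hopkins et al., 2023] Hopkins, Kamath, Majid and Narayanan. Robustness implies privacy in statistical estimation. STOC.
- [Hu et al., 2023] Hu, Xiang, Liu and Wang. Privacy-preserving sparse generalized eigenvalue problem. AISTATS.
- [Imtiaz and Sarwate, 2017] Differentially-private canonical correlation analysis. GlobalSIP.
- [Kumar et al., 2026] Kumar, Pandey, Sarkar and Tian. On the curse of dimensionality in private sparse covariance estimation and PCA. arXiv:2606.21951.
- [Massart, 2007] *Concentration Inequalities and Model Selection.*
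- [Singhal and Steinke, 2021] Privately learning subspaces. arXiv:2106.00001.
- [Tan et al., 2018] Tan, Wang, Liu and Zhang. Sparse generalized eigenvalue problem: Optimal statistical rates via truncated Rayleigh flow. JRSS B.
- [Tsfadia, 2024] On differentially private subspace estimation in a distribution-free setting. arXiv:2402.06465.
- [Varshney et al., 2022] Varshney, Thakurta and Jain. (Nearly) optimal private linear regression via adaptive clipping. COLT.
- [Vershynin, 2018] *High-Dimensional Probability.*

# Supplementary Materials

## 1 Technical Lemmas

**Lemma 1.** If $\|f\|\le F$ on the unit ball, in any norm, then $\mathcal S[f]$ has sensitivity at most $12F$. The matrices $M$ and $G$ have Frobenius sensitivity at most 12.

*Proof.* Adding a record to a class of size $m$ creates $2m+1$ terms and reweights $m^2$ terms. The change is at most $\frac{2(2m+1)}{m+1}F+\frac{2m}{m+1}F\le6F$. A replacement is a removal followed by an addition. Finally, $M=\mathcal S[zz^T]$. The matrix $G$ is the same sum with a single class for FDA and SIR, and it is the block diagonal of $M$ for CCA. □

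**Lemma 2.** Under Assumption 1, put $\mu=1-\lambda_1\in[0,\tau]$. Let $m_1\le m_2$ be the two smallest eigenvalues of $M$, and let $u$ be a unit eigenvector for $m_1$. Then $M\preceq\Lambda I$ and
$$m_1\le\kappa\tau N,\qquad m_2\ge N/2,\qquad\sin^2(u,v)\le2\kappa\tau,$$
$$\tfrac N4(I-vv^T)\preceq M-\mu G\preceq\Lambda(I-vv^T).\tag{2}$$

*Proof.* We have $M\preceq2G\preceq\Lambda I$. On the $G$-orthogonal complement of $v$, $x^TMx\ge\frac12x^TGx$. By Courant–Fischer, $m_2\ge N/2$, and the second smallest eigenvalue of $M-\mu G$ is at least $(\frac12-\tau)N\ge N/4$. The matrix $M-\mu G$ is positive semidefinite and annihilates $v$, which gives (2). Finally, $v^TMv=\mu v^TGv\le\kappa\tau N$, and this quantity bounds both $m_1$ and $m_2\sin^2(u,v)$. □

We will compare Algorithms 1 and 2 with Gaussian processes driven by $\bar M=M-m_1uu^T$. Call $\bar w=\zeta u+\bar w^\perp$, with $\bar w^\perp\perp u$, a *reference vector at scale* $\sigma\le1$ if it is a centered Gaussian vector with
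$$\tfrac12\le\mathrm{Var}\,\zeta\le3,\qquad\mathrm{Cov}\,\bar w^\perp\preceq\sigma^2I.$$

**Lemma 3.** Let $\bar w$ be a reference vector at scale $\sigma$, and let $w=\bar w+b$, with any joint law. Let $\psi$ be $\mathrm{clip}_{K\sigma}$ or $\psi_{K\sigma}$. Define the following functions of $z$:
$$g=\langle z,\bar w^\perp\rangle,\qquad\beta=\zeta\langle z,u\rangle,\qquad p=\langle z,b\rangle,\qquad q=\psi(g)-g.$$
Then
$$\mathcal S[z\,\psi(\langle z,w\rangle)]-\bar M\bar w=\mathcal S[zf],\qquad f=\omega(\beta+p)+q,$$
where $\omega(z)\in[0,1]$ for $\mathrm{clip}_{K\sigma}$ and $\omega(z)\in[-\theta,1]$ for $\psi_{K\sigma}$. Moreover,
$$\mathcal S[p^2]\le\Lambda\|b\|^2,\qquad\mathbb E\,\mathcal S[\beta^2]\le3\kappa\tau N,\qquad\mathbb E\,\mathcal S[q^2]\le3\Lambda d\,e^{-K^2/4}.\tag{3}$$

*Proof.* Since $\bar M\bar w=M\bar w^\perp=\mathcal S[zg]$, we may take $f=\psi(g+\beta+p)-g$. Then $\omega$ is a difference quotient of $\psi$. The first two bounds follow from $\mathcal S[p^2]=b^TMb$ and $\mathcal S[\beta^2]=\zeta^2m_1$.

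For the third, $|q|\le|g|\mathbf 1\{|g|>K\sigma\}$, and $g$ is a centered Gaussian of variance at most $\sigma^2\|z\|^2$. With $\chi$ standard normal,
$$\mathbb Eq^2\le\|z\|^2e^{-K^2/4}\,\mathbb E\big[\chi^2e^{\chi^2/4}\big]\le3\|z\|^2e^{-K^2/4}.$$
It remains to use $\mathcal S[\|z\|^2]=\mathrm{tr}\,M\le\Lambda d$. □

## 2 Proof of Theorem 1

By Lemma 1, round $t$ of Algorithm 1 has sensitivity $12K\sigma_t/\Lambda=24\gamma K\sigma_t/N$. Its noise variance is $\gamma\sigma_t^2$. So it is CDP with parameter $288\gamma K^2/N^2=\rho/T$.

In Algorithm 2, $0\le\ell_r\le r^2/2+r^2/(2\theta)\le r^2/\theta$. Hence $U_t(w)/\sigma_t^2$ has sensitivity at most $24K^2/(\theta N)=\epsilon/(2T)$, and each round is $\epsilon/T$-DP. Composition finishes both cases. □

## 3 Proof of Theorem 2

In both algorithms $\sigma_T^2\le\tau/d$, and (1) makes $K^2$ at least a large constant times $L$. It suffices to couple $w_T$ with a reference vector $\bar w_T$ at scale $\sigma_T$ so that
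$$\mathbb E\|w_T-\bar w_T\|^2\le C\tau L.\tag{4}$$
Indeed, $\mathbb E\|\bar w_T^\perp\|^2\le\tau$, so Markov's inequality gives $\|w_T-\zeta u\|^2\le C\tau L$ with probability $0.99$. Also $|\zeta|\ge1/200$ with probability $0.99$. On both events $\sin^2(w_T,u)\le C\tau L$, and Lemma 2 lets us replace $u$ by $v$.

### 3.1 Algorithm 1

Let $\bar w_0=w_0$ and $\bar w_{t+1}=(I-\bar M/\Lambda)\bar w_t+\sqrt\gamma\sigma_t\xi_t$, with the same $\xi_t$. On $u^\perp$ we have $0\preceq I-\bar M/\Lambda\preceq(1-\gamma)I$, and $(1-\gamma)^2+\gamma\le1-\gamma/2$. Along $u$ the variance is $1+\gamma\sum_{j<t}\sigma_j^2\in[1,3]$. By induction, $\bar w_t$ is a reference vector at scale $\sigma_t$.

Put $b_t=w_t-\bar w_t$. Lemma 3 gives $b_{t+1}=b_t-\mathcal S[zf]/\Lambda$. By Cauchy–Schwarz, $\|\mathcal S[zf]\|^2\le\Lambda\mathcal S[f^2]$. Therefore
$$\|b_{t+1}\|^2\le\|b_t\|^2+\Lambda^{-1}\mathcal S\big[(f-p)^2-p^2\big].$$
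Now $f-p=\omega\beta-(1-\omega)p+q$, and $(\omega\beta-(1-\omega)p)^2\le\beta^2+p^2$ by convexity. Using $(x+q)^2\le(1+1/T)x^2+(1+T)q^2$, we get
$$(f-p)^2-p^2\le p^2/T+2\beta^2+2Tq^2.$$
By (3),
$$\mathbb E\|b_{t+1}\|^2\le(1+1/T)\,\mathbb E\|b_t\|^2+3\tau+6Td\,e^{-K^2/4}.$$
The last term is at most $\tau$. Since $b_0=0$, we obtain $\mathbb E\|b_T\|^2\le4eT\tau$, which is (4).

### 3.2 Algorithm 2

Let $\bar w_0=0$, and draw $\bar w_t$ with density proportional to $\exp(-\bar U_t/\sigma_t^2)$, where
$$\bar U_t(w)=\tfrac12\|w-\bar w_{t-1}\|^2+\tfrac1Nw^T\bar Mw.$$
Its conditional law is $\mathcal N(R\bar w_{t-1},\sigma_t^2R)$ with $R=(I+2\bar M/N)^{-1}$. On $u^\perp$ we have $R\preceq I/2$, and $\sigma_{t-1}^2/4+\sigma_t^2/2=\sigma_t^2$. Along $u$ the variance is $1-2^{-t}$. So $\bar w_t$ is a reference vector at scale $\sigma_t$ for $t\ge1$.

Let $\mathcal W_t$ be the 2-Wasserstein distance between the laws of $w_t$ and $\bar w_t$. Couple $w_{t-1}$ and $\bar w_{t-1}$ optimally, and call their difference $b_*$. Conditionally on this pair, start $X$ and $\bar X$ from the conditional laws of $w_t$ and $\bar w_t$. Run them in time $\lambda$ with one Brownian motion $B$:
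$$dX=-\nabla U_t(X)\,d\lambda+\sqrt2\sigma_t\,dB,\qquad d\bar X=-\nabla\bar U_t(\bar X)\,d\lambda+\sqrt2\sigma_t\,dB.$$
The drifts are globally Lipschitz, and each diffusion starts in its stationary law. So at every time $(X,\bar X)$ is a coupling of the laws of $w_t$ and $\bar w_t$. In particular, $b=X-\bar X$ satisfies $\mathcal W_t^2\le\mathbb E\|b\|^2<\infty$, and Lemma 3 applies.

The Brownian terms cancel, leaving $\dot b=b_*-b-\frac2N\mathcal S[zf]$. Hence
$$\tfrac{d}{d\lambda}\|b\|^2\le\|b_*\|^2-\|b\|^2-\tfrac4N\mathcal S[pf].$$
The quantity $-\omega p(p+\beta)$ is at most $\beta^2/4$ if $\omega\in[0,1]$, and at most $\theta(2p^2+\beta^2/4)$ if $\omega\in[-\theta,0]$. Also $-pq\le\theta p^2+q^2/(4\theta)$. Thus
$$-pf\le3\theta p^2+\beta^2/4+q^2/(4\theta).$$
We have $12\theta\Lambda/N=1/(2T)$ and $6d\,e^{-K^2/4}/\theta\le\tau$. Integrating, taking expectations and using (3) gives
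$$\mathbb E\|b(\lambda)\|^2-\mathbb E\|b(0)\|^2\le\lambda\Big[\mathcal W_{t-1}^2-\big(1-\tfrac1{2T}\big)\mathcal W_t^2+4\kappa\tau\Big].$$
The left side is bounded below as $\lambda\to\infty$, so the bracket is nonnegative. Since $\mathcal W_0=0$ and $(1-\frac1{2T})^T\ge\frac12$, we conclude that $\mathcal W_T^2\le8\kappa T\tau$. This is (4). □

## 4 Proof of Theorems 3 and 4

*Proof of Theorem 3.* **Privacy.** The map $(x,y)\mapsto\min\{1,x_+/\max(y,N)\}$ is $1/N$-Lipschitz in each variable. So $J(x)$ and $\min_xJ(x)$ have sensitivity at most $24/N$, and Step 2 uses half the budget.

Fix $\hat\mu$. The map $H\mapsto H_+$ is the Frobenius projection onto a convex set, so $H_+$ has sensitivity at most 24. Hence $H_+^{-1}$ has sensitivity at most $24(8/N)^2$. The vector $\Gamma$ has sensitivity at most $12(r+\tau)$. Since $\tau\le\sqrt P\le r$, the sensitivity of $F$ is at most
$$\frac8N\cdot12(r+\tau)+24\Big(\frac8N\Big)^2\Lambda\sqrt{2P}\le\Delta.$$
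So Step 5 uses the other half.

**Bias.** Put $\mathcal E=rk/N=\min\{k/N,\sqrt{Pk/N}\}$. Under Assumption 1, $\min_xJ(x)=\mu$. So with probability $0.99$,
$$|\hat\mu-\mu|\le\min\{\tau,Ck/N\}\le C\mathcal E.$$
Write $\tilde v=v/\langle v,w\rangle=w+y$. Then $y\perp w$, $\|y\|^2\le2P$ and $1\le\|\tilde v\|\le2$. By (2), the eigenvalues of $H$ lie between $\frac N4(1-P)-\kappa\tau N\ge N/8$ and $\Lambda$. Thus $H_+=H$, and $-Hy$ lies in the ball of Step 4.

The equation $(M-\mu G)\tilde v=0$ gives
$$Hy=-Q(M-\hat\mu G)w+(\mu-\hat\mu)QG\tilde v.$$
Since projection onto the ball is nonexpansive,
$$\|\Gamma+Hy\|\le\mathcal S\big[(|\langle z,w\rangle|-r)_+\big]+2\kappa N|\hat\mu-\mu|.$$
The first term vanishes if $r=1$. Otherwise, by $(|x|-r)_+\le x^2/(4r)$ and (2), it is at most
$$\frac{w^TMw}{4r}\le\frac{\Lambda P+\kappa\tau N}{4r}\le\kappa N\mathcal E.$$
Hence $b:=\|F-\tilde v\|=\|H^{-1}(\Gamma+Hy)\|\le C\mathcal E$.

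**Release.** Under CDP, let $\xi$ be the noise and let $S$ be the union of the supports of $\hat v$ and $\tilde v$. The output is a best $s$-sparse approximation of $(F+\xi)_S$, so $\|\hat v-\tilde v\|\le2b+2\|\xi_S\|$. Gaussian concentration and a union bound over the $\binom ds\le e^h$ supports give $\|\xi_S\|\le Ck\Delta$ with probability $0.99$.

Under $\epsilon$-DP, put $\lambda=4\Delta/\epsilon$ and $I(\lambda)=\int_{\mathbb R^s}e^{-\|x\|/\lambda}dx$, which is proportional to $\lambda^s$. The normalizing constant is at least $e^{-b/\lambda}I(\lambda)$. On each coordinate subspace, $e^{-\|x-F\|/(2\lambda)}$ has integral at most $I(2\lambda)$. Therefore
$$\mathbb E\,e^{\|\hat v-F\|/(2\lambda)}\le e^h2^se^{b/\lambda}.$$
By Markov's inequality, $\|\hat v-F\|\le2b+Ck\Delta$ with probability $0.99$.

In both cases $k\Delta\le C\mathcal E$, so $\sin(\hat v,v)\le\|\hat v-\tilde v\|\le C\mathcal E$. □

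*Proof of Theorem 4.* We divide the budget among at most three stages, which changes only constants.

(a) We may assume $N\ge Ck$. By (2), every unit $x$ satisfies
$$\tfrac1{4\kappa}\sin^2(x,v)\le J(x)-\mu\le2\kappa\sin^2(x,v).$$
Take a $c$-net of the $s$-sparse unit vectors, of size at most $e^{Ch}$. Under $\epsilon$-DP, select $w$ from it by the exponential mechanism with score $J$. Under CDP, add independent $\mathcal N(0,C/\rho)$ noise to the entries of $M$ and $G$, and minimize the resulting version of $J$ over the net.

In either case, a union bound shows that $J(w)$ is within $Ck/N$ of the minimum over the net with probability $0.99$. Then $\sin^2(w,v)\le1/4$. Apply Algorithm 3 with $P=1/4$. Here $r=1$, so the sum in Step 4 equals $Mw$ on every dataset. The whole procedure is therefore a matrix algorithm, with error at most $Ck^2/N^2$.

(b) Theorem 2 gives error $P_0=C\tau L$, and (a) gives error $Ck^2/N^2$. For the first claim it remains to achieve $CP_0k/N$ when $N\ge3k$. If $P_0\le1/4$, apply Algorithm 3 to the normalized output of Theorem 2. Otherwise $k^2/N^2\le4P_0k/N$, and (a) suffices.

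If $N\ge Lk$, this estimator has error at most $C\tau\le1/4$ with probability at least $0.96$. One more application of Algorithm 3 gives error $C\min\{\tau k/N,k^2/N^2\}=C\Psi$. □

## 5 Proof of Theorems 5, 6 and 7

### 5.1 Testing

Fix an algorithm. Call two laws *$m$-linked* if a chain of at most $m$ steps joins them, where each step connects the output laws on some two neighboring datasets. Consecutive steps must share a law, but they need not share a dataset.

Such laws have KL divergence at most $m\epsilon$ under $\epsilon$-DP. Under $\rho$-CDP the bound is $m^2\rho$. Indeed, a chain $P_0,\dots,P_m$ defines a $\rho$-CDP algorithm $x\mapsto P_{\sum x_i}$ on $\{0,1\}^m$, and $\rho$-CDP implies $m^2\rho$-CDP for groups of size $m$ [Bun and Steinke, 2016].

We use Fano's inequality in the following form. If $V\ge16$ laws each have KL divergence at most $\frac14\log V$ from a common law, then every test between them has average error at least $1/2$.

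The sparse Varshamov–Gilbert bound [Massart, 2007, Lemma 4.10] gives a set $\Phi$ of $(s-2)$-sparse unit vectors in $\mathrm{span}(e_2,\dots,e_{d_1})$ with pairwise distances at least $1/2$ and $\log|\Phi|\ge ch$. Combining these facts proves the next lemma.

**Lemma 4.** There is a constant $c_0>0$ with the following property. If laws indexed by $\Phi$ are all $c_0k$-linked to a common law, then every test between them has average error at least $1/2$.

Suppose the corresponding leading vectors are $2\alpha$-separated in sine distance. Nearest-neighbor decoding then shows that some instance has sine error at least $\alpha$ with probability at least $1/2$. Since $d$ is large, we may assume $c_0k\ge8$.

The next lemma is the only place where the restriction to matrix algorithms is used.

**Lemma 5.** Let $Z\mapsto D(Z)$ send lists of $n_0$ vectors in the unit ball of $\mathbb R^{d'}$ to datasets. Suppose that changing one vector changes at most two records, and that the matrix pair depends only on $W(Z)=2\sum_jz_jz_j^T$. Let $W,W'\succeq0$, and suppose that $E=W'-W$ has rank at most 2 and
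$$\mathrm{tr}\,W+\|E\|_*+2d'+2\le2n_0.$$
Then the output laws of a matrix algorithm at $W$ and $W'$ are $(\|E\|_*+4)$-linked.

*Proof.* Split each eigenvalue $\lambda>0$ of a matrix $V\succeq0$ into $\lceil\lambda/2\rceil$ equal parts. This writes $V$ as a sum of at most $\mathrm{tr}\,V/2+\mathrm{rank}\,V$ terms $2zz^T$ with $\|z\|\le1$.

Apply this to the positive and negative parts $E_\pm$ of $E$. Move from $W$ up to $W+E_+=W'+E_-$ and then down to $W'$, one term at a time. This takes at most $\|E\|_*/2+2$ moves.

Each move joins some $V\succeq0$ and $V+2zz^T$, with $\mathrm{tr}\,V\le\mathrm{tr}\,W+\|E\|_*$. Decompose $V$ afresh into at most $n_0-1$ terms, and pad the list with zeros. Replacing one zero by $z$ realizes the move by changing two records. The output law does not depend on which decomposition was chosen, so these steps form a chain. □

### 5.2 The hard datasets

Let $Z$ be a list of $n_0=\lceil4Nd_1\rceil$ vectors in the unit ball of $\mathbb R^{d_1}$. Shorter lists are padded with zeros. Put $n_2=\lfloor n/2\rfloor$, and choose $t>0$ with $t^2n_2(n-n_2)/n=2N$.

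For FDA and SIR, $D(Z)$ has $n_2$ records $x=te_1$ in the second class. The first class consists of the records $\pm z_j$ and zeros.

For CCA, use the same vectors $x$, with $y=te_1$ on those $n_2$ records and $y=0$ elsewhere. Then, for each $j=2,\dots,d_2$, replace spare zero records by $\lceil N\rceil$ pairs $(0,\pm\sqrt{N/\lceil N\rceil}\,e_j)$.

Since $n\ge30Nd$, there is enough room and all records lie in the unit ball. The scatter of $x$ is $W+2Ne_1e_1^T$, where $W=W(Z)$. The between-class scatter, or the cross scatter in CCA, is $2Ne_1e_1^T$. In CCA the scatter of $y$ is $2NI$. So the map $D$ has the properties required in Lemma 5.

Index vectors $a\in\mathbb R^{d_1-1}$ by $2,\dots,d_1$, and suppose that
$$W=2N\begin{pmatrix}\nu+a^THa&a^TH\\Ha&H\end{pmatrix},\qquad H\succ0,\quad0\le\nu\le1,\quad\|a\|\le1.\tag{5}$$
Then $(W+2Ne_1e_1^T)(1,-a)^T=2N(1+\nu)e_1$. This identifies the leading eigenpair:

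- For FDA and SIR, $\lambda_1=(1+\nu)^{-1}$ and $v\propto(1,-a)$.
- For CCA, $\lambda_1=(1+\nu)^{-1/2}$ and $v\propto(1,-a,\sqrt{1+\nu}\,e_1)$.

In both cases $\lambda_1\ge1-\nu$, $\lambda_2=0$ and $\|v\|_0\le\|a\|_0+2$. The displayed vectors have first entry 1 and norm at most 2. For two of them, keeping only the $2\times2$ minors that use the first coordinate gives
$$\sin(v,v')\ge\|a-a'\|/4.\tag{6}$$

For $\|a\|\le1/4$ and $\|a\|_0\le s-2$, let
$$W_a=2N\sum_{j\ge2}(e_j+a_je_1)(e_j+a_je_1)^T.$$
This is (5) with $H=I$ and $\nu=0$. We have $W_a+2Ne_1e_1^T=2NY^TY$, where $Y=I+(0,a)^Te_1^T$ has singular values in $[\frac34,\frac54]$. So the eigenvalues of $G$ lie in $[\frac98N,\frac{25}8N]$, and Assumption 1 holds with $\tau=0$.

### 5.3 Proofs of the theorems

*Proof of Theorem 5.* The difference $W_a-W_{a'}$ is supported on the first row and column. Its rank is at most 2, and its nuclear norm is at most
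$$2N\Big(\big|\|a\|^2-\|a'\|^2\big|+2\|a-a'\|\Big)\le5N\|a-a'\|.$$
By Lemma 5, the output laws at $a$ and $a'$ are $(5N\|a-a'\|+4)$-linked.

Take $a=\alpha\phi$ for $\phi\in\Phi$, with $\alpha=\min\{1/4,c_0k/(10N)\}$. All these laws are $c_0k$-linked to the law at $a=0$. By (6), the leading vectors are $\alpha/8$-separated. Lemma 4 gives $\mathcal R_{\rm mat}\ge(\alpha/16)^2$.

For $(\epsilon,\delta)$-DP, put $s'=\min\{s-2,d_1-1\}\ge s/3$ and $\alpha=\min\{1/4,\sqrt{s'}/(600N\epsilon)\}$. Let $a$ have independent uniform entries $\pm\alpha/\sqrt{s'}$ on $s'$ fixed coordinates. One step of a chain has total variation at most $e^\epsilon-1+\delta\le3\epsilon$. So flipping one sign changes the output law by at most
$$3\epsilon\big(10N\alpha/\sqrt{s'}+4\big)\le0.1$$
in total variation. Every decoder therefore gets an expected fraction at least $0.45$ of the signs wrong.

If $\sin(\hat v,v)\le\alpha/20$, then by (6) the nearest candidate has $\|\hat a-a\|\le0.4\alpha$. It then gets at most a $0.04$ fraction wrong. Were this event to have probability $3/4$ for every $a$, the expected fraction would be at most $0.29$, a contradiction. □

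*Proof of Theorem 6.* Let $\xi=(x_2,\dots,x_{d_1},y)$ be uniform on $\{\pm1/(3\sqrt d)\}^{d-1}$, and put $x_1=y_1+\sum_{j\ge2}a_jx_j$. Use $a=\alpha\phi$ for $\phi\in\Phi$, with $\alpha=\min\{1/4,c_0k/(18N)\}$. A record has norm at most $1/2$. It equals $T_a\xi$ for a matrix with $\|T_a\|\le2$, and $T_a-T_0$ has rank one and norm $\|a\|$. The population pair is the pair associated with $W_a$ in Section 5.2.

Let $S$ be the centered scatter of the $n$ vectors $\xi_i$. Since $n\ge Cd$, sub-Gaussian covariance concentration [Vershynin, 2018, Theorem 4.6.1] and Markov's inequality for the sample mean give $1.8NI\preceq S\preceq2.2NI$ with probability $0.99$. Condition on such a sample.

The joint scatter $S_a=T_aST_a^T$ lies between $0.9$ and $1.1$ times $n$ times the population covariance. The matrices $M$ and $G$ lie between the same multiples of their population versions. Hence $M$ has kernel spanned by $v^*$, $NI\preceq G\preceq4NI$, and $1-\lambda_2\ge9/11$. This proves (a).

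For (b), the CCA pair is a function of the joint scatter. Apply Lemma 5 with $d'=d$ and $n_0=\lfloor n/2\rfloor$ to datasets consisting of the records $\pm z_j$, and one zero if $n$ is odd. We have $\mathrm{tr}\,S_0\le n/4$. The difference
$$S_a-S_0=(T_a-T_0)ST_a^T+T_0S(T_a-T_0)^T$$
has rank at most 2 and nuclear norm at most $9N\alpha$. So all conditional output laws are $c_0k$-linked to the law at $S_0$. By Lemma 4 and (6), the sine error is at least $\alpha/16$ with conditional probability at least $1/2$, on average over $\phi$. Averaging over the sample proves (b). □

*Proof of Theorem 7.* For the first claim we may assume $\tau>0$. Start with the list containing $\lceil N\rceil$ copies of $\sqrt{N/\lceil N\rceil}\,e_j$ for each $j=2,\dots,d_1$. Put
$$m=\lfloor\min\{N,c_0k/2\}\rfloor,\qquad r^2=\min\{1,\tau N/m\},\qquad\eta=m/(4N)\le1/4.$$
For $\phi\in\Phi$, replace $m$ zeros in the list by $(re_1+\phi)/2$. This changes $2m\le c_0k$ records. The resulting matrix has the form (5) with
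$$H=I+\eta\phi\phi^T,\qquad a=\frac{\eta r}{1+\eta}\phi,\qquad0\le\nu\le\eta r^2\le\tau.$$
The eigenvalues of $G$ lie in $[2N,3N]$, so Assumption 1 holds. Lemma 4 and (6) give
$$\mathcal R\ge c\,\eta^2r^2\ge c'\min\{m^2/N^2,\ \tau m/N\}\ge c''\Psi,$$
because $m$ is of order $\min\{N,k\}$.

For the second claim, realize $W_a$ by $\lceil2N\rceil$ copies of $\sqrt{N/\lceil2N\rceil}\,(e_i+a_ie_1)$ for each $i\ge2$. The $d_1-1$ datasets with $a=e_j/4$ each differ from the one with $a=0$ in at most $5N$ records. Their output laws have KL divergence at most $5N\epsilon$, or $25N^2\rho$, from a common law. Under the stated conditions this is at most $\frac14\log(d_1-1)$. By (6), their leading vectors are $\sqrt2/16$-separated, so Fano's inequality gives $\mathcal R\ge c$. □
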